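# Decentralized Identification of Diagonally Stable Errors-in-Variables Networks from Measurements of Coupled Pairs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines which signals must be measured together when an interconnected system is identified by agents that never pool their measurements. The system is a continuous-time linear state model on a known graph. It may contain feedback loops, is driven by independent nondegenerate disturbances, and has an unknown block-diagonal Lyapunov function. Each agent samples the states of a few subsystems, without aliasing, in white noise of unknown covariance. It is proved that the local statistics distinguish all systems of this class if and only if every coupled pair of subsystems is measured by some agent. No genericity is assumed. Under fixed bounds on the stability margin, the conditioning and the sampling interval, a mean square error of order $1/t$ per parameter is attainable, with a constant independent of the size and degrees of the graph. A center observing the whole state continuously and without noise cannot improve this order. For dissipative systems it is attained by a globally convergent recursive algorithm. An example shows that stability alone is not sufficient. A companion result covers discrete-time networks of arbitrary order with normalized gain below $1/2$ and known measurement noise covariances.**

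## I. INTRODUCTION

A large scale system is usually modeled as a network of subsystems, each coupled to a few others [2]. Its sensors are distributed as well, and the correlation between two signals is available only if some agent records both. The first question in decentralized identification is therefore which signals have to be recorded together.

Stanković, Stanković and Stipanović [1] proposed a scheme in which agents estimate correlation functions from noisy local measurements, spread the estimates by consensus, and solve modified Yule–Walker equations. Their analysis requires every input–output pair and every input–input pair to be measured by some agent. The second requirement comes from regression: to separate the influences acting on a signal, one needs the correlations between the influencing signals. Standard methods for dynamic networks likewise use all in-neighbors of a node together [4], [5]. A subsystem with $k$ neighbors then requires on the order of $k^2$ measured pairs, although it has only $k$ links.

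The links alone are known to suffice in two static situations. By Dempster's covariance selection theorem [6], a covariance matrix with a sparse inverse is determined by its entries on the graph. This covers reversible networks, and rests on the concavity of entropy. For acyclic graphs the missing covariances can be filled in recursively [7]. Neither argument applies to nonreciprocal feedback, where the missing correlations and the unknown parameters depend on each other. The identifiability results for Lyapunov models in [8] allow feedback, but use the whole covariance matrix. The combination of partial recordings is also studied in neuroscience [9]–[11].

It is shown here that the links suffice for all *diagonally stable* systems, that is, systems with a block-diagonal quadratic Lyapunov function. This class contains the systems passing the M-matrix test for connective stability with quadratic subsystem Lyapunov functions, stable positive systems, dissipative networks, and all cascades of stable subsystems [2], [3]. The Lyapunov function need not be known, and the systems being compared may have different ones. The condition on the measurements is also necessary. Under uniform bounds on the system, the restriction to links costs only a constant factor in asymptotic accuracy, whatever the graph. The model allows feedback but requires subsystem states to be measured, so it does not contain the input–output model of [1].

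The method replaces the Yule–Walker equations by a quadratic matrix equation, imposed only on the graph, whose coefficients are available from pairs. The central fact is that this equation has only one diagonally stable solution. The two-stage organization of the algorithm, and the use of nonzero lags to remove measurement noise, follow [1]. The idea that the short-time behavior of a pair correlation reveals a direct link appears in the physics literature, e.g., [12]. Imposing a matrix equation on a sparsity pattern is familiar from incomplete factorizations [13].

Section II states the problem and the algorithms. Section III deals with identifiability, and Section IV with accuracy and convergence.

## II. PROBLEM DEFINITION AND ALGORITHM FORMULATION

Consider $N$ subsystems with states $x_i\in\mathbb R^{n_i}$. The overall state $x\in\mathbb R^n$ is the stationary solution of
$$dx=Ax\,dt+D^{1/2}dw, \tag{1}$$
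where $w$ is a standard Wiener process and $D=\mathrm{diag}\{D_1,\dots,D_N\}\succ0$. The unknown parameter is $\theta=(A,D)$.

Let $E$ be a known symmetric set of pairs $(i,j)$, containing every $(i,i)$, such that $A_{ij}=0$ for $(i,j)\notin E$. Blocks indexed by $E$ may vanish, so one-way links are allowed. Let $\mathcal E$ be the space of matrices with this block pattern, let $d=\dim\mathcal E$, and let $\Pi$ set all blocks outside $E$ to zero. The projection $\Pi$ commutes with transposition, and with left and right multiplication by block-diagonal matrices.

Write $\langle X,Y\rangle=\operatorname{tr}X^TY$. The Frobenius norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. For a tuple of matrices, $|\cdot|$ is the sum of the Frobenius norms.

The time unit is the sampling interval. Agent $\ell$ has access to a set $S_\ell$ of subsystems and observes, possibly intermittently,
$$y^{(\ell)}(t)=(x_i(t))_{i\in S_\ell}+\xi^{(\ell)}(t),\qquad t=1,2,\dots \tag{2}$$
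Each sequence $\xi^{(\ell)}$ is i.i.d., has zero mean and unknown finite covariance, and is independent of $x$. The stationary covariance $\Sigma$ and the correlation function satisfy
$$A\Sigma+\Sigma A^T=-D,\qquad R(k)=\mathbb E\,x(t+k)x(t)^T=e^{kA}\Sigma\quad(k\ge0). \tag{3}$$
For $k\ge1$ and $i,j\in S_\ell$, the block $R_{ij}(k)$ equals the corresponding correlation of $y^{(\ell)}$.

Identifiability will be studied under two assumptions:

**A1)** $AP+PA^T\prec0$ for some block-diagonal $P\succ0$, and the eigenvalues of $A$ satisfy $|\operatorname{Im}\lambda|<\pi$.

**A2)** For every $(i,j)\in E$ there is an agent $\ell$ with $i,j\in S_\ell$.

The quantitative results need two more:

**A3)** For known $\mu\in(0,1/8]$ and $\kappa\ge1$,
$$\|A\|\le\tfrac12,\qquad I\preceq D\preceq\kappa I,\qquad AP+PA^T\preceq-2\mu P$$
for some block-diagonal $P$ with $I\preceq P\preceq\kappa I$. The components of the measurement noises have variances at most $\kappa$.

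**A4)** The measurement and communication instants are independent of the states and noises. For each agent and each $1\le k\le L$, any $T$ consecutive instants after time $L$ contain an $s$ for which both $y^{(\ell)}(s)$ and $y^{(\ell)}(s-k)$ are available. Information relayed from any agent reaches every other agent within $\tau$ steps.

Here $L=\lceil c_0\log(\kappa/\mu)\rceil$, where $c_0$ is a sufficiently large absolute constant. Let $\mathcal K$ be the compact set of parameters allowed by A3).

*Remark 1:* The eigenvalue condition in A1) excludes aliasing, and the bound on $\|A\|$ limits the sampling interval. Assumption A2) can be met by agents that measure only two subsystems each.

The following relations take the place of the Yule–Walker equations.

**Lemma 1:** Let $M_r=A^r\Sigma$, $\tilde A=DA^TD^{-1}$, $C=A-\tilde A$ and $Q=\Pi(\tilde AA)$. Then
$$\begin{aligned}
D&=-\Pi(M_1+M_1^T),\\
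C&=\Pi(M_2^T-M_2)D^{-1},\\
Q&=-\Pi(M_3+M_3^T)D^{-1}-\Pi(C^2).
\end{aligned} \tag{4}$$
Moreover, $X=A$ solves
$$G(X):=\Pi(X^2-CX)-Q=0. \tag{5}$$

*Proof:* Multiplying the Lyapunov equation in (3) by powers of $A$ and $A^T$, and forming alternating sums, gives
$$M_1+M_1^T=-D,\qquad M_2^T-M_2=AD-DA^T=CD,$$
$$M_3+M_3^T=-\big(A^2D-ADA^T+D(A^T)^2\big)=-(A^2-A\tilde A+\tilde A^2)D.$$
The matrices $D$ and $CD$ belong to $\mathcal E$, and $A^2-A\tilde A+\tilde A^2=C^2+\tilde AA$. This proves (4). Finally, $A^2-CA=\tilde AA$. ∎

Thus $D$ and the coefficients of (5) depend only on $\Pi M=(\Pi M_1,\Pi M_2,\Pi M_3)$. To obtain $\Pi M$ from sampled data, define for $r=1,2,3$ the polynomial $p_r(z)=\sum_{k=1}^Lp_{rk}z^k$ as $z$ times the Taylor polynomial of degree $L-1$ of $(\log z)^r/z$ at $z=1$. Put $\varepsilon_r(\zeta)=p_r(e^\zeta)-\zeta^r$. By (3),
$$Y_r(\theta):=\sum_{k=1}^Lp_{rk}\Pi R(k)=\Pi M_r+Z_r(\theta),\qquad Z_r(\theta):=\Pi\big(\varepsilon_r(A)\Sigma\big). \tag{6}$$
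The corresponding triples are denoted by $Y$ and $Z$.

*First stage.* Each $(i,j)\in E$ is assigned to one agent measuring both subsystems. For $1\le k\le L$, whenever both samples are available, this agent updates
$$\hat R_{ij}(k)\leftarrow\hat R_{ij}(k)+\frac1\nu\Big[y_i^{(\ell)}(t)\,y_j^{(\ell)}(t-k)^T-\hat R_{ij}(k)\Big], \tag{7}$$
where $\nu$ counts the updates of this estimate, including the current one. The estimates are relayed with time stamps, and every agent keeps the newest version of each. Substituting them in the sum in (6) gives the agent's estimate $\hat Y(t)$. No measurements are transmitted.

*Second stage.* In general, each agent takes a measurable minimizer
$$\hat\theta(t)\in\arg\min_{\theta'\in\mathcal K}|\hat Y(t)-Y(\theta')|. \tag{8}$$

The system is called *dissipative* if A3) holds with $P=I$. In that case (8) can be replaced by a recursion. Introduce the closed convex sets
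$$\begin{aligned}
\mathcal A&=\{X\in\mathcal E:\ \|X\|\le\tfrac12,\ X+X^T\preceq-2\mu I\},\\
\mathcal C&=\{X\in\mathcal E:\ \|X\|\le\kappa\},\\
\mathcal D&=\{X\text{ symmetric block-diagonal}:\ I\preceq X\preceq\kappa I\},
\end{aligned}$$
and let $\operatorname{pr}$ denote projection in the Frobenius norm. For $m\in\mathcal E^3$ define, following (4) and (5),
$$\begin{aligned}
D[m]&=\operatorname{pr}_{\mathcal D}(-m_1-m_1^T),\qquad C[m]=\operatorname{pr}_{\mathcal C}\big((m_2^T-m_2)D[m]^{-1}\big),\\
G[m](X)&=\Pi\big(X^2-C[m]X+C[m]^2\big)+(m_3+m_3^T)D[m]^{-1}.
\end{aligned}$$
Starting from any $\hat\theta(0)\in\mathcal A\times\mathcal D$, each agent computes
$$\begin{aligned}
m(t)&=\hat Y(t)-Z(\hat\theta(t-1)),\qquad \hat D(t)=D[m(t)],\\
\hat A(t)&=\operatorname{pr}_{\mathcal A}\Big(\hat A(t-1)+\eta\,\hat D(t)^{-2}\,G[m(t)]\big(\hat A(t-1)\big)\Big),
\end{aligned} \tag{9}$$
with $\eta=2\mu\kappa^{-4}$. Besides matrix operations, a step requires one Lyapunov equation and three convex projections.

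## III. IDENTIFIABILITY ANALYSIS

The key estimate weights the error from the left by the Lyapunov matrix of the true system, and from the right by that of the candidate.

**Lemma 2:** Let $A,X\in\mathcal E$ satisfy
$$AP+PA^T\preceq-2\mu P,\qquad XP'+P'X^T\preceq-2\mu P'$$
for some $\mu>0$ and block-diagonal $P,P'\succ0$. Put $U=X-A$ and $\Lambda=D^{-1}PD^{-1}$. Then
$$G(X)=\Pi(\tilde AU+UX), \tag{10}$$
$$\langle\Lambda UP',G(X)\rangle\le-2\mu\,|\Lambda^{1/2}UP'^{1/2}|^2. \tag{11}$$

*Proof:* Since $\tilde A=A-C$,
$$\tilde AU+UX=(X^2-CX)-(A^2-CA),$$
and (10) follows from $G(A)=0$.

The matrix $\Lambda UP'$ belongs to $\mathcal E$, so $\Pi$ can be dropped in the inner product:
$$\langle\Lambda UP',G(X)\rangle=\operatorname{tr}(\Lambda\tilde A\cdot UP'U^T)+\operatorname{tr}(XP'\cdot U^T\Lambda U).$$
The symmetric part of $\Lambda\tilde A=D^{-1}PA^TD^{-1}$ is at most $-\mu\Lambda$, and that of $XP'$ is at most $-\mu P'$. Both $UP'U^T$ and $U^T\Lambda U$ are positive semidefinite. Each trace is therefore at most $-\mu\operatorname{tr}(\Lambda UP'U^T)$. ∎

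An information structure $\{S_\ell\}$ is said to *identify* a class of systems if any two members that give every agent the same law of the sequence (2) have the same $(A,D)$. The two members may have different measurement noises.

**Theorem 1:** For every graph $E$ and all subsystem dimensions, the information structure identifies the class of systems (1) satisfying A1) if and only if A2) holds. When it holds, the correlations $\Pi R(k)$, $k\ge1$, suffice.

*Proof:* a) Let A2) hold, and let $\theta,\theta'$ satisfy A1) and give the same local laws. Then $\Pi R(k)=\Pi R'(k)$ for all $k\ge1$.

By the eigenvalue condition, $F=\mathrm{diag}\{A,A'\}$ is the principal logarithm of $e^F$, and hence a polynomial in $e^F$. The inverse of $e^F$ is also such a polynomial. Consequently, each $F^r$ is a finite linear combination of the matrices $e^{kF}$ with $k\ge1$. The same combination expresses $M_r$ through $R(k)$ and $M_r'$ through $R'(k)$. Thus $\Pi M=\Pi M'$.

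By Lemma 1, $D=D'$ and the two systems have the same function $G$, so $G(A')=0$. Lemma 2 applies to $X=A'$ for a sufficiently small $\mu>0$, and gives $A'=A$.

b) Suppose that no agent measures a pair $(i,j)\in E$ with $i\ne j$. Let $B$ have a single nonzero entry, equal to $1$ and located in block $(i,j)$. The systems $A=-I\pm B$, $D=I$ satisfy A1) with $P=I$. Changing the sign of $x_i$ transforms one into the other, and so does changing the sign of $x_j$. Every agent is unaffected by at least one of these changes, so the local laws coincide.

If some subsystem $i$ is not measured at all, take $A=-I$ and replace $A_{ii}$ by $-2I$. Again no local law changes. ∎

The next result shows that diagonal stability cannot be weakened to stability.

**Proposition 1:** There exist a graph with scalar subsystems and two distinct Hurwitz matrices $A,A'\in\mathcal E$ such that, with $D=D'=I$, the continuous-time process $(x_i,x_j)$ has the same law under both for every $(i,j)\in E$.

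*Proof:* Consider two modules, labeled $+$ and $-$, with input $u$ and output $p$:
$$dp=(fp+v+r+u)\,dt+dw_1,\qquad dv=(gp+hv)\,dt+dw_2.$$
Take $(f,g,h)=(2,-7,-3)$ for the module $+$ and $(-2,-5,1)$ for the module $-$. The stationary process $r$ is generated by further states, independently of $w_1,w_2$. Its spectral density $\Psi_\pm$ is chosen below.

Eliminating $v$ gives $a_\pm(s)p=b_\pm(s)u+\text{noise}$, where
$$a_+=s^2+s+1,\quad b_+=s+3,\qquad a_-=s^2+s+3,\quad b_-=s-1.$$
At $s=i\omega$, the noise has spectral density $N_\pm=|b_\pm|^2(1+\Psi_\pm)+1$, and
$$\operatorname{Re}(b_\pm\bar a_\pm)=\pm(3-2\omega^2).$$
For $\beta=1/4$, the polynomials $a_\pm+\beta b_\pm$ and $a_\pm-\beta b_\pm$ are Hurwitz. Hence $H_\pm=|a_\pm^2-\beta^2b_\pm^2|^2$ is a positive monic polynomial of degree four in $\omega^2$. Define $\Psi_\pm$ by requiring
$$N_\pm=H_\pm\rho,\qquad \rho(\omega)=\frac{\omega^2+K}{(\omega^2+1)^4}.$$
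For large $K$, the function $N_\pm-1-|b_\pm|^2$ lies between two positive constants. Thus $\Psi_\pm$ is even, rational, positive, and of exact order $\omega^{-2}$ at infinity.

Such a density $\Psi$ can be realized with identity disturbance covariance. Write its denominator as $|\chi(i\omega)|^2$ with $\chi$ Hurwitz, and take an observable pair $(\mathbf c,F_0)$ with characteristic polynomial $\chi$. For small $\epsilon>0$, the function $\Psi-\epsilon|\mathbf c(i\omega I-F_0)^{-1}|^2$ is positive. By scalar spectral factorization and observability, it equals $|\mathbf c(i\omega I-F_0)^{-1}\mathbf b|^2$ for a real vector $\mathbf b$. The covariance $\epsilon I+\mathbf b\mathbf b^T\succ0$ therefore realizes $\Psi$, and a change of coordinates makes it the identity.

Couple each module to a primed copy, driven by independent disturbances, through $u=\beta p'$ and $u'=\beta p$. The resulting system is stable. The processes $p+p'$ and $p-p'$ are independent, with spectral densities $2N_\pm/|a_\pm-\beta b_\pm|^2$ and $2N_\pm/|a_\pm+\beta b_\pm|^2$. The cross-spectrum of $p_\pm$ and $p'_\pm$ is a quarter of their difference:
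$$\frac{2\beta N_\pm\operatorname{Re}(b_\pm\bar a_\pm)}{H_\pm}=\pm2\beta(3-2\omega^2)\rho(\omega). \tag{12}$$

Now use the coordinates $x_{1,2}=(p_+\pm p_-)/\sqrt2$ and $x'_{1,2}=(p'_+\pm p'_-)/\sqrt2$. The disturbance covariance remains $I$. The only links between the primed and unprimed halves join $x_k$ and $x'_k$, $k=1,2$, with weight $\beta$. Let $E$ consist of these links and all pairs within each half.

The cross-spectrum of $x_k$ and $x'_k$ is the average of the two functions (12), which is zero. Changing the signs of all primed states thus preserves the Gaussian law of every pair in $E$, while replacing $\beta$ by $-\beta$. ∎

Theorem 1 concerns measured states. Under a gain condition, the links also suffice when the dynamics have arbitrary order. Consider scalar discrete-time signals satisfying
$$W(z)x(t)=e(t), \tag{13}$$
where $z$ is the backward shift and $e$ is white with covariance $I$. Let $W(z)=\sum_{k\ge0}W_kz^k$ have real coefficients $W_k\in\mathcal E$, with $W_0$ diagonal. The spectral density is $\Phi=W^{-1}W^{-*}$. Under A2), $\Pi\Phi$ is available if the measurement noise covariances are known. Below, $\int$ denotes the mean over the unit circle and $|F|_2^2=\int|F|^2$.

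**Theorem 2:** If two models (13) satisfy $\|I-W(z)\|\le\gamma$ and $\|I-W'(z)\|\le\gamma$ for $|z|<1$, with $\gamma<1/2$, then
$$|W-W'|_2\le\frac{(1+\gamma)^2(1-\gamma^2)}{1-2\gamma}\,|\Pi(\Phi-\Phi')|_2 .$$

*Proof:* Put $B=W-W'$. For $s\in[0,1]$ let $W_{(s)}=W'+sB$, $V=W_{(s)}^{-1}$, $X=BV$ and $\Phi_{(s)}=VV^*$. Then
$$\frac{d\Phi_{(s)}}{ds}=-V(X+X^*)V^*.$$

Let $a=1/(1-\gamma^2)$ and $J=I-W_{(s)}$, so that $\|J\|\le\gamma$. Expanding squares gives $|Ju-\gamma^2u|\le\gamma|u-Ju|$ for every vector $u$. Since $(V-aI)(u-Ju)=a(Ju-\gamma^2u)$, it follows that $\|V-aI\|\le a\gamma$.

The function $X$ is bounded and analytic in the disc, and $X(0)$ is real and diagonal. Hence $\int\operatorname{tr}X^2=\operatorname{tr}X(0)^2\ge0$. Writing $V^*=aI+(V-aI)^*$, one obtains
$$-\operatorname{Re}\int\operatorname{tr}\Big(B\frac{d\Phi_{(s)}}{ds}\Big)=\operatorname{Re}\int\operatorname{tr}\big((X^2+XX^*)V^*\big)\ge a(1-2\gamma)|X|_2^2 .$$
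Also $|B|_2\le(1+\gamma)|X|_2$. Integration over $s$ gives
$$\frac{a(1-2\gamma)}{(1+\gamma)^2}|B|_2^2\le-\operatorname{Re}\int\operatorname{tr}\big(B(\Phi-\Phi')\big)\le|B|_2\,|\Pi(\Phi-\Phi')|_2,$$
where the last step uses the pattern of $B$ and the symmetry of $E$. ∎

## IV. CONVERGENCE ANALYSIS

This section concerns the model (1). The letter $c$ denotes quantities bounded by an absolute power of $\kappa/\mu$. They do not depend on $N$, $E$ or the dimensions $n_i$. In Lemmas 3 and 4 they do not depend on $L$ either.

**Lemma 3:** For $\theta,\theta'\in\mathcal K$ and $q=0.93$,
$$\|\Sigma\|\le c,\qquad \sum_k|p_{rk}|\le c\,3^L,\qquad |Z(\theta)-Z(\theta')|\le c\,q^L|\theta-\theta'|.$$

*Proof:* By A3), $\|e^{tA}\|\le\sqrt\kappa\,e^{-\mu t}$. The inverse of the map $X\mapsto AX+XA^T$ therefore has norm at most $\kappa/(2\mu)$, for both matrix norms. Applying this to (3), and to the difference of the two Lyapunov equations, gives $\|\Sigma\|\le c$ and $|\Sigma-\Sigma'|\le c|\theta-\theta'|$.

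By Cauchy's estimate, the $j$-th Taylor coefficient of $(\log z)^r/z$ at $1$ has modulus at most $c\,0.9^{-j}$. The absolute coefficients of $(z-1)^j$ sum to $2^j$, which proves the bound on $p_{rk}$.

For $|\zeta|\le0.6$ one has $|e^\zeta-1|<0.83$, and so $|\varepsilon_r(\zeta)|\le cq^L$. The $j$-th Taylor coefficient of $\varepsilon_r$ at $0$ thus has modulus at most $cq^L0.6^{-j}$. Since $\|A^j\|\le2^{-j}$ and $|A^j-A'^j|\le j2^{1-j}|A-A'|$,
$$\|\varepsilon_r(A)\|\le cq^L,\qquad|\varepsilon_r(A)-\varepsilon_r(A')|\le cq^L|A-A'|.$$
Combining these with the bounds on $\Sigma$ proves the last assertion. ∎

**Lemma 4:** Let $\theta\in\mathcal K$, $m\in\mathcal E^3$, and $X\in\mathcal E$ with $\|X\|\le1/2$. Then
$$|D[m]-D|+|G[m](X)-G(X)|\le c\,|m-\Pi M|.$$

*Proof:* Put $\epsilon=|m-\Pi M|$. The projections are nonexpansive, $D\in\mathcal D$, and $C\in\mathcal C$. By (4), $|D[m]-D|\le2\epsilon$. Both matrices dominate $I$, so $|D[m]^{-1}-D^{-1}|\le2\epsilon$. Next,
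$$m_rD[m]^{-1}-(\Pi M_r)D^{-1}=(m_r-\Pi M_r)D[m]^{-1}+\Pi\big(M_r(D[m]^{-1}-D^{-1})\big).$$
This has norm at most $c\epsilon$, because $\|M_r\|\le c$. The same holds for the transposes of $m_r$ and $M_r$. Hence $|C[m]-C|\le c\epsilon$, and $|C[m]^2-C^2|\le2\kappa|C[m]-C|$. Substitution in the definitions of $G[m]$ and $G$ completes the proof. ∎

**Theorem 3:** For all $\theta,\theta'\in\mathcal K$,
$$|\theta-\theta'|\le c\,|Y(\theta)-Y(\theta')|\le c\sum_{k=1}^L|\Pi(R(k)-R'(k))|. \tag{14}$$

*Proof:* In Lemma 2 one has $\kappa^{-2}I\preceq\Lambda\preceq\kappa I$ and $I\preceq P'\preceq\kappa I$. By (11) and the Cauchy–Schwarz inequality, $|A'-A|\le\kappa^4|G(A')|/(2\mu)$.

Apply Lemma 4 with $m=\Pi M'$ and $X=A'$. By Lemma 1, $D[m]=D'$ and $G[m](A')=0$. Together with (6) and Lemma 3, this gives
$$|\theta-\theta'|\le c\,|\Pi M-\Pi M'|\le c\,|Y(\theta)-Y(\theta')|+cq^L|\theta-\theta'|.$$
For sufficiently large $c_0$, $cq^L\le1/2$, which proves the first inequality. The second follows from Lemma 3, since $3^L$ is bounded by a power of $\kappa/\mu$. ∎

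**Theorem 4:** Let A2)–A4) hold. Let $\hat\theta(t)$ be given by (8), or by (9) if the system is dissipative. Then, for every agent and every $t\ge4(\tau+L+T)$,
$$\mathbb E\,|\hat\theta(t)-\theta|^2\le c\,\frac{Td}{t}. \tag{15}$$
Moreover, $|\hat\theta(t)-\theta|=o(t^{-\delta})$ almost surely for every $\delta<1/2$.

*Proof:* a) Condition on the measurement and communication instants. Each scalar estimate in (7) averages products of two measurements taken $k\ge1$ steps apart, and is unbiased.

In the covariance of two such products, each noise sample occurs at most twice. The covariance is therefore the same as for Gaussian noise with the same second moments. By the Gaussian fourth moment formula and $\|R(k)\|\le ce^{-\mu k}$, the absolute autocovariances of the product sequence sum to at most $c$. Any sum of $\nu$ distinct centered products thus has variance at most $c\nu$.

By A4), every estimate held at a time $s\in[t/2,t]$ averages at least $t/(4T)$ products. There are $d$ entries for each lag, so Lemma 3 gives
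$$\mathbb E\,|\hat Y(s)-Y(\theta)|^2\le cTd/t,\qquad t/2\le s\le t. \tag{16}$$

The Gál–Koksma theorem [14] states that if every sum of $\nu$ consecutive terms of a random sequence has second moment at most $c\nu$, then the partial sums are $o(\nu^{1/2}\log^2\nu)$ almost surely. Consequently,
$$|\hat Y(t)-Y(\theta)|=o(t^{-\delta})\quad\text{a.s.} \tag{17}$$

b) For (8), minimality gives $|Y(\hat\theta(t))-Y(\theta)|\le2|\hat Y(t)-Y(\theta)|$. Both assertions follow from (14), (16) and (17).

c) For (9), put $X=\hat A(t-1)$ and $U=X-A$. Lemma 2 with $P=P'=I$ yields
$$\langle U,D^{-2}G(X)\rangle\le-2\mu\kappa^{-2}|U|^2,\qquad|D^{-2}G(X)|\le\kappa|U|.$$
With $\alpha=\mu^2\kappa^{-6}$ and the chosen $\eta$,
$$|U+\eta D^{-2}G(X)|\le\sqrt{1-4\alpha}\,|U|\le(1-2\alpha)|U|.$$

By (10), the direction used in (9) differs from $D^{-2}G(X)$ by
$$\hat D(t)^{-2}\big(G[m(t)](X)-G(X)\big)+\Pi\big((\hat D(t)^{-2}-D^{-2})(\tilde AU+UX)\big).$$
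Since $\|\tilde AU+UX\|\le\kappa$, Lemma 4 bounds both this difference and $|\hat D(t)-D|$ by $c\,|m(t)-\Pi M|$.

Let $\sigma(t)=|\hat\theta(t)-\theta|$. The iterates lie in $\mathcal A\times\mathcal D\subset\mathcal K$, so (6) and Lemma 3 give
$$|m(t)-\Pi M|\le|\hat Y(t)-Y(\theta)|+cq^L\sigma(t-1).$$
The projection on $\mathcal A$ does not increase the distance to $A$. Therefore
$$\sigma(t)\le(1-2\alpha+cq^L)\,\sigma(t-1)+c\,|\hat Y(t)-Y(\theta)|,$$
where the constants do not depend on $L$. For sufficiently large $c_0$, $cq^L\le\alpha$.

At all times $\sigma\le c\sqrt n\le c\sqrt d$. Iterating from time $\lceil t/2\rceil$ gives
$$\sigma(t)\le c\sqrt d\,(1-\alpha)^{\lfloor t/2\rfloor}+c\sum_{t/2<s\le t}(1-\alpha)^{t-s}|\hat Y(s)-Y(\theta)|.$$
Minkowski's inequality and (16) prove (15), and (17) gives the almost sure rate. ∎

*Remark 2:* The proof uses only the law of each agent's own record. The agents therefore need no common time origin, and their records may come from different runs of the system.

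It remains to compare (15) with centralized identification.

**Theorem 5:** Let $\Delta$ be the largest number of free scalar entries in a row of a matrix in $\mathcal E$. Every estimator $\hat A$ based on the entire noise-free trajectory $\{x(s):0\le s\le t\}$ satisfies
$$\sup_{(A,D)\in\mathcal A\times\mathcal D}\mathbb E\,|\hat A-A|^2\ge\frac{d}{4t+1200\Delta^2}.$$

*Proof:* Take $D=I$ and $A=-I/4+B$. Let the $d$ free entries of $B$ be independent, with density $b_0^{-1}\cos^2(\pi b/(2b_0))$ on $[-b_0,b_0]$, where $b_0=1/(8\Delta)$. Then $\|B\|\le1/8$, so $A\in\mathcal A$ and $I\preceq\Sigma\preceq4I$.

Consider one entry of $A$. By (3), the derivative of $\Sigma$ with respect to it has Frobenius norm at most $32$. The Fisher information in $x(0)$ is thus at most $512$. By Girsanov's formula, the rest of the trajectory adds $t$ times a diagonal entry of $\Sigma$, which is at most $4t$. The information of the prior is $\pi^2/b_0^2=64\pi^2\Delta^2$.

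The van Trees inequality [15] bounds the Bayes mean square error of this entry from below by the reciprocal of the expected Fisher information plus the prior information. Summation over the $d$ entries proves the assertion. ∎

Consequently, for fixed $\mu,\kappa,T$ and $t\ge\max\{\Delta^2,\,4(\tau+L+T)\}$, the minimax risk has order $d/t$ both for agents measuring coupled pairs and for a center measuring everything.

## V. CONCLUSION

For diagonally stable networks with measured subsystem states, sampled without aliasing, identification of the whole class requires exactly that the coupled pairs be measured. Under A3) and A4), the resulting loss in minimax accuracy does not grow with the size or degrees of the network.

Three questions remain open. Uniqueness is proved within the diagonally stable class; whether a member can be confused with a stable system outside it is not settled. When the Lyapunov matrix is unknown, no efficient method is given for the minimization (8). Finally, the constant $1/2$ in Theorem 2 is not claimed to be optimal.

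## REFERENCES

[1] M. S. Stanković, S. S. Stanković and D. M. Stipanović, "Decentralized identification for errors-in-variables systems based on a consensus algorithm," *Proc. IEEE Conf. Decision and Control*, 2011.

[2] D. D. Šiljak, *Large-Scale Dynamic Systems: Stability and Structure*. North-Holland, 1978.

[3] E. Kaszkurewicz and A. Bhaya, *Matrix Diagonal Stability in Systems and Computation*. Birkhäuser, 2000.

[4] P. M. J. Van den Hof, A. Dankers, P. S. C. Heuberger and X. Bombois, "Identification of dynamic models in complex networks with prediction error methods: basic methods for consistent module estimates," *Automatica*, vol. 49, 2013.

[5] J. Bento, M. Ibrahimi and A. Montanari, "Learning networks of stochastic differential equations," *Advances in Neural Information Processing Systems*, 2010.

[6] A. P. Dempster, "Covariance selection," *Biometrics*, vol. 28, 1972.

[7] E. Ben-David and B. Rajaratnam, "Positive definite completion problems for Bayesian networks," *SIAM J. Matrix Anal. Appl.*, vol. 33, 2012.

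[8] P. Dettling, R. Homs, C. Améndola, M. Drton and N. R. Hansen, "Identifiability in continuous Lyapunov models," *SIAM J. Matrix Anal. Appl.*, vol. 44, 2023.

[9] S. Turaga et al., "Inferring neural population dynamics from multiple partial recordings of the same neural circuit," *Advances in Neural Information Processing Systems*, 2013.

[10] Q. Simeon, "Which partial recordings identify a neural circuit? Coverage conditions and a pooled-covariance estimator," arXiv:2603.18497, 2026.

[11] Y. S. Zhang and D. Y. Takahashi, "SPIDER: Stitched power-spectra for inferring directed information flow from incomplete and asynchronous experimental recordings," arXiv:2606.22695, 2026.

[12] C. Zhang, Y. Chen and G. Hu, "Inference of targeted interactions of networks with data of driving and driven nodes only by applying fast-varying noise signals," *Physics Letters A*, vol. 381, 2017.

[13] J. A. Meijerink and H. A. van der Vorst, "An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix," *Math. Comp.*, vol. 31, 1977.

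[14] I. S. Gál and J. F. Koksma, "Sur l'ordre de grandeur des fonctions sommables," *Indag. Math.*, vol. 12, 1950.

[15] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
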